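\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\pos}[1]{\left[#1\right]^+}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Simplifying the Bandwidth-Sharing Analysis of Weighted~Round-Robin Schedulers by Counting~Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted round robin (WRR) and its interleaved variant (IWRR) share a link by granting each flow a fixed number of packets per round.
Constantin, Nikolaus, and Schmitt showed that both satisfy bandwidth-sharing inequalities: while a flow is backlogged, the service of any other flow is at most an affine function of its own, with weights that depend on the backlogged flow.
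We prove all three of their inequalities by one short counting argument, which uses no earlier result and improves one coefficient.
The service curves that they deduced for constrained cross-traffic are known to be incorrect.
For concave arrival curves and a convex aggregate strict service curve, we give a short proof that these curves hold once each subtracted arrival curve is raised by one round's quota of its flow, provided that every flow has a constant packet size.
For variable packet sizes, the same bound holds under an explicit rate condition.
Two examples show that neither the added term nor the condition can simply be dropped.
\end{abstract}

\section{Introduction}

Round-robin scheduling is among the oldest ways of sharing a link.
Under weighted round robin (WRR), flow $f_i$ may send $w_i$ packets back to back in every round.
Interleaved weighted round robin (IWRR) grants the same number of packets but spreads them over several cycles \cite{KSC91}.

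Network calculus describes the worst-case service of a flow under such a scheduler by a leftover service curve.
For arbitrary cross-traffic, strict service curves are given in \cite[Sec.~8.2.4]{BBLC18} for WRR and in \cite{TLBB21} for IWRR.
One expects more when the cross-traffic is constrained, as is the case for generalized processor sharing (GPS) \cite{PG93,BL18} and for Bouillard's bandwidth-sharing policies \cite{Bou21}.

Constantin, Nikolaus, and Schmitt \cite{CNS22} brought this approach to round robin.
Their main results, Theorems~11 and~13, say that WRR and IWRR are bandwidth-sharing policies \emph{for a given flow of interest}.
They treat the two schedulers separately, and their proof for IWRR rests on a chain of lemmas from \cite{TLBB21}.
They then deduce leftover service curves in Corollaries~12 and~14.
This last step is not valid; see their erratum \cite{CNSerr} and Bouillard \cite{BouImp}.

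In this paper, we prove the two theorems in full by a single elementary argument (Theorem~\ref{thm:main}).
Both schedulers run through a periodic sequence of slots.
We take the stretch of this sequence between the first and the last transmission of a cross-flow, remove whole periods, and count what is left.

The two corollaries are false as stated, so we prove a corrected form (Corollary~\ref{cor:curves}).
As in \cite{CNS22}, it assumes concave arrival curves and a convex service curve.
It has one more additive term for each subtracted cross-flow, and it requires either a constant packet size per flow or a rate condition.
Its proof does not use the theorems of \cite{BL18,Bou21}.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:sota} describes the schedulers and the earlier proofs.
Our proofs are in Section~\ref{sec:new}.
Section~\ref{sec:examples} tests the correction on two examples, and Section~\ref{sec:conclusion} closes with an open question.

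\section{Network Calculus Background}
\label{sec:background}

We consider flows $f_k$, $k\in\N\coloneqq\{1,\dots,n\}$, at a lossless server that is initially empty.
The arrivals and departures of $f_k$ in $[0,t)$ are denoted by $A_k(t)$ and $D_k(t)$.
These functions are finite, nondecreasing, and left-continuous, and $D_k\le A_k$.
We abbreviate $D_k(s,t)\coloneqq D_k(t)-D_k(s)$ and $D_M\coloneqq\sum_{k\in M}D_k$ for $M\subset\N$, and likewise for arrivals.
We also write $\pos{x}\coloneqq\max\{x,0\}$.

A flow is \emph{empty} at time $\tau$ if $A_k(\tau)=D_k(\tau)$.
An interval $(s,t]$ in which it is never empty is a \emph{backlogged period}.
By left-continuity, for every $u\geq 0$ there is a last time $v\le u$ at which the flow is empty, and $(v,u]$ is then a backlogged period, possibly of length zero.
The same terms apply to the aggregate of all flows.

\begin{defn}[Arrival Curve]
A nondecreasing function $\alpha_k:[0,\infty)\to[0,\infty)$ is an \emph{arrival curve} for $f_k$ if $A_k(s,t)\le\alpha_k(t-s)$ whenever $0\le s\le t$.
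\end{defn}

\begin{defn}[Strict Service Curve]
A nondecreasing function $\beta:[0,\infty)\to[0,\infty)$ with $\beta(0)=0$ is a \emph{strict service curve} for a flow or aggregate with departures $D$ if $D(s,t)\ge\beta(t-s)$ in each of its backlogged periods $(s,t]$.
\end{defn}

The variable capacity nodes of \cite{CNS22} offer a strict service curve to the aggregate, and this is the only property of theirs that we need.
The flow of interest is always $f_i$.

\section{State of the Art on (I)WRR and Bandwidth Sharing}
\label{sec:sota}

We first describe both schedulers in a common way.
We then recall the results of \cite{CNS22} and how they were obtained.

\subsection{(I)WRR as a sequence of slots}

Flow $f_k$ has its own queue and a positive integer weight $w_k$.
Its packets arrive whole and have sizes in $[l_k^{\min},l_k^{\max}]$, where $l_k^{\min}>0$.
Its smallest and largest quota per round are
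\[
q_k^{\min}\coloneqq w_kl_k^{\min},\qquad q_k^{\max}\coloneqq w_kl_k^{\max}.
\]

A \emph{slot} of $f_k$ is an opportunity to send one packet.
If the queue is nonempty, its head packet is transmitted completely before the next slot begins.
Otherwise the slot is skipped in zero time.
The scheduler waits only when all queues are empty.
As in \cite{TLBB21}, data leave at finite speed, so each $D_k$ is continuous.

Both schedulers repeat a fixed \emph{round} of $L\coloneqq w_1+\dots+w_n$ slots.
\begin{itemize}
\item Under WRR, the round has $w_1$ slots of $f_1$, then $w_2$ slots of $f_2$, and so on.
\item Under IWRR, the round consists of \emph{cycles} $c=1,\dots,\max_kw_k$. Cycle $c$ has one slot for each flow $f_k$ with $w_k\ge c$, in increasing order of $k$.
\end{itemize}
In either case, any $L$ consecutive slots contain each slot of the round exactly once.

\subsection{The bandwidth-sharing inequalities}

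\begin{defn}[Bandwidth Sharing for a Flow \cite{Bou21,CNS22}]
A scheduler is a \emph{bandwidth-sharing policy for $f_i$}, with weights $\phi_j>0$ and penalties $H_{ij}\ge0$, if $D_i(s,t)/\phi_i\ge\pos{D_j(s,t)-H_{ij}}/\phi_j$ for all $j\ne i$ and all backlogged periods $(s,t]$ of $f_i$.
\end{defn}

Since $D_i(s,t)\ge0$, this inequality is equivalent to
\begin{equation}
D_j(s,t)\le\phi_j\,\frac{D_i(s,t)}{\phi_i}+H_{ij}.
\label{eq:share}
\end{equation}
Throughout, $\phi_i\coloneqq q_i^{\min}$ and $H_{ii}\coloneqq0$, so that \eqref{eq:share} also holds for $j=i$.
Theorems~11 and~13 of \cite{CNS22} assert \eqref{eq:share} with the following parameters for $j\ne i$:
\begin{align}
\phi_j&=q_j^{\max}, & H_{ij}&=q_j^{\max} &&\text{(WRR and IWRR)},\label{eq:par1}\\
\phi_j&=(w_i+w_j)\,l_j^{\max}, & H_{ij}&=\bigl(\pos{w_j-w_i}+1\bigr)l_j^{\max} &&\text{(IWRR)}.\label{eq:par2}
\end{align}

Their proof for WRR counts the completed turns of $f_i$, following \cite{BBLC18}.
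Their proof for IWRR starts from a result of Tabatabaee, Le~Boudec, and Boyer: if $f_i$ sends $p$ entire packets in the backlogged period, then $f_j$ sends at most
\[
\lfloor p/w_i\rfloor w_j+\pos{w_j-w_i}+\min\{(p\bmod w_i)+1,\,w_j\}
\]
packets.
This result takes a case analysis of the gaps between slots of $f_i$, an induction that tracks the cycle number, and a maximization over the starting cycle \cite[Lemmas~1--3 of the arXiv version]{TLBB21}.
The formula is then linearized in two ways in \cite{CNS22}.
We keep the idea of separating whole rounds, which appears in both \cite{BBLC18} and \cite{TLBB21}, but need neither the formula nor these steps.

\subsection{Constrained cross-traffic}

Suppose that the aggregate receives a convex $\beta$ and that the flows have concave arrival curves.
Corollaries~12 and~14 of \cite{CNS22} claim that, with the above parameters,
\begin{equation}
\frac{\phi_i}{\sum_{j\in M}\phi_j}\pos{\beta(T)-\sum_{k\notin M}\alpha_k(T)-\sum_{j\in M}H_{ij}}
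\label{eq:claimed}
\end{equation}
is a strict service curve for $f_i$ whenever $i\in M\subset\N$.
For GPS, which has no penalties, this is a theorem of Burchard and Liebeherr \cite{BL18}, proved by induction over feasible subsets of flows.

The deduction in \cite{CNS22} invokes \cite{Bou21}, where one weight vector must serve all flows.
The weights in \eqref{eq:par1} and \eqref{eq:par2}, however, depend in general on $i$.
The erratum \cite{CNSerr} therefore passes to resource-segregating policies and obtains somewhat weaker delay bounds.
Bouillard \cite{BouImp} traces the failure mainly to variable packet lengths and develops imperfect bandwidth sharing to handle them.
Our aim is a direct proof of a bound close to \eqref{eq:claimed}.
We have not compared it with the bounds of these two works and do not claim to improve on them.

\section{Short Proofs for (Interleaved) Weighted Round Robin}
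\label{sec:new}

We begin with the main result.
It requires no arrival curve and no service curve.

\begin{thm}[Bandwidth Sharing under WRR and IWRR]
\label{thm:main}
Let $(s,t]$ be a backlogged period of $f_i$, and let $j\ne i$.
\begin{enumerate}
\item Under WRR and under IWRR,
\[
D_j(s,t)\le q_j^{\max}\left(\frac{D_i(s,t)}{q_i^{\min}}+1\right).
\]
\item Under IWRR,
\[
D_j(s,t)\le l_j^{\max}\left(\max\{w_i,w_j\}\,\frac{D_i(s,t)}{q_i^{\min}}+\pos{w_j-w_i}+1\right).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $D_j(s,t)>0$.
Let $W$ be the run of consecutive slots from the first to the last one in which $f_j$ sends a positive amount of data during $(s,t]$.
Let it contain $m_i$ slots of $f_i$ and $m_j$ slots of $f_j$.
The first slot of $W$ ends after $s$, and the last one begins before $t$.
So every slot of $f_i$ in $W$ lies inside the backlogged period and carries an entire packet.
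Hence
\begin{equation}
\frac{m_i}{w_i}\le\frac{D_i(s,t)}{q_i^{\min}},\qquad D_j(s,t)\le m_jl_j^{\max}.
\label{eq:count}
\end{equation}
Cut $W$ into $p\ge0$ blocks of $L$ consecutive slots and a remainder $W'$ of fewer than $L$ slots.
If $W'$ contains $a$ slots of $f_i$ and $b$ slots of $f_j$, then
\[
m_i=pw_i+a,\qquad m_j=pw_j+b.
\]

1. As $b\le w_j$, we have $m_j\le w_j(p+1)\le w_j(m_i/w_i+1)$. Now apply \eqref{eq:count}.

2. Pair each slot of $f_j$ with the slot of $f_i$ in the same cycle, if there is one.
A round has $\pos{w_j-w_i}$ unpaired slots of $f_j$, so $W'$ has at most that many.
The partner of a slot of $f_j$ lies between it and the previous slot of $f_j$ if $i<j$, and between it and the next one if $i>j$.
So at most one slot of $f_j$ in $W'$, the first or the last respectively, has its partner outside $W'$.
Thus $b\le a+\pos{w_j-w_i}+1$, and
\[
m_j-\pos{w_j-w_i}-1\le pw_j+a\le\max\{w_i,w_j\}\left(p+\frac{a}{w_i}\right)=\max\{w_i,w_j\}\,\frac{m_i}{w_i}.
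\]
Again, apply \eqref{eq:count}.
\end{proof}

Part~1 is \eqref{eq:share} with the parameters \eqref{eq:par1}, that is, Theorems~11 and~13.2 of \cite{CNS22}.
Its proof works for any fixed order of the slots in a round.
Part~2 is \eqref{eq:share} with
\begin{equation}
\phi_j=\max\{w_i,w_j\}\,l_j^{\max},\qquad H_{ij}=\bigl(\pos{w_j-w_i}+1\bigr)l_j^{\max}.
\label{eq:par3}
\end{equation}
Since $\max\{w_i,w_j\}<w_i+w_j$, it implies \eqref{eq:share} with the parameters \eqref{eq:par2}, which is Theorem~13.1 of \cite{CNS22}.
Both theorems are now proved.

We turn to service curves.
For the rest of this section, the scheduler is WRR or IWRR, the aggregate has a convex strict service curve $\beta$, and each cross-flow $f_k$ has a concave arrival curve $\alpha_k$.
The obstacle to \eqref{eq:claimed} is that a flow outside $M$ may be backlogged at time $s$ and then send more than $\alpha_k(t-s)$.
The following condition keeps this excess small.
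It adapts the feasible subsets of \cite{BL18} to variable packet sizes (their set is the complement of $M$), and the use of tangent slopes is also taken from there.

\begin{defn}[Feasible Set]
Let $i\in M\subset\N$ and $T>0$.
Let $R$ and $r_k$ be the right derivatives of $\beta$ and $\alpha_k$ at $T$, and put $\rho\coloneqq R-\sum_{k\notin M}r_k$.
We call $M$ \emph{feasible at $T$} if
\begin{equation}
\frac{r_k}{q_k^{\min}}\le\frac{\rho}{\sum_{j\in M}q_j^{\max}}\qquad\text{for all }k\notin M.
\label{eq:feasible}
\end{equation}
\end{defn}

The left side is the number of rounds per unit time that $f_k$ needs when its packets are shortest.
The right side is the number that the residual rate $\rho$ allows when the flows in $M$ send their longest packets.

The next proof avoids induction over the flows by selecting one instant $u$ that works for all flows outside $M$.
The choice is of the kind familiar from the backlog formula for a constant-rate queue, applied here to the departures of $M$.

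\begin{lem}[Service of a Feasible Set]
\label{lem:group}
Let $(s,t]$ be a backlogged period of $f_i$, and let $M$ be feasible at $T=t-s>0$. Then
\[
D_M(s,t)\ge\beta(T)-\sum_{k\notin M}\bigl(\alpha_k(T)+q_k^{\min}\bigr).
\]
\end{lem}

\begin{proof}
Let $s_0$ be the last time up to $s$ at which all flows are empty.
Choose $u\in[s_0,s]$ to maximize the continuous function $D_M(u)-\rho u$. Then
\begin{equation}
D_M(u,s)\le\rho(s-u),\qquad D_M(v,u)\ge\rho(u-v)\quad\text{for }s_0\le v\le u.
\label{eq:max}
\end{equation}
Fix $k\notin M$, and let $v\in[s_0,u]$ be the last time up to $u$ at which $f_k$ is empty.
Apply Theorem~\ref{thm:main}.1 to the backlogged period $(v,u]$ of $f_k$ and sum over $j\in M$.
With \eqref{eq:max} and \eqref{eq:feasible}, this gives
\[
\frac{D_k(v,u)}{q_k^{\min}}+1\ge\frac{D_M(v,u)}{\sum_{j\in M}q_j^{\max}}\ge\frac{r_k(u-v)}{q_k^{\min}}.
\]
Since $f_k$ is empty at $v$ and $\alpha_k$ is concave, $D_k(v,t)\le\alpha_k(t-v)\le\alpha_k(T)+r_k(s-v)$.
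Subtracting the lower bound on $D_k(v,u)$, we obtain
\[
D_k(u,t)\le\alpha_k(T)+q_k^{\min}+r_k(s-u).
\]
Since the aggregate is backlogged in $(u,t]$ and $\beta$ is convex,
\[
D_{\N}(u,t)\ge\beta(t-u)\ge\beta(T)+R(s-u).
\]
Insert these two bounds and the first part of \eqref{eq:max} into
\[
D_M(s,t)=D_{\N}(u,t)-\sum_{k\notin M}D_k(u,t)-D_M(u,s).
\]
The multiples of $s-u$ cancel by the definition of $\rho$, which leaves the claim.
\end{proof}

\begin{cor}[Corrected Leftover Service Curves]
\label{cor:curves}
Let a WRR or IWRR server offer a convex strict service curve $\beta$ to the aggregate, and let the cross-flows have concave arrival curves $\alpha_k$.
Take the parameters \eqref{eq:par1} for WRR, and any of \eqref{eq:par1}, \eqref{eq:par2}, \eqref{eq:par3} for IWRR.
For $i\in M\subset\N$, put
\[
\beta^i_M(T)\coloneqq\frac{\phi_i}{\sum_{j\in M}\phi_j}\pos{\beta(T)-\sum_{k\notin M}\bigl(\alpha_k(T)+q_k^{\min}\bigr)-\sum_{j\in M}H_{ij}}.
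\]
\begin{enumerate}
\item If $M$ is feasible at $T$, then $D_i(s,t)\ge\beta^i_M(T)$ in every backlogged period $(s,t]$ of $f_i$ of length $T$.
\item If $l_k^{\min}=l_k^{\max}$ for each $k\in\N$, then $\max_{i\in M\subset\N}\beta^i_M$, taken over all sets whether feasible or not, is a strict service curve for $f_i$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of 1]
Summing \eqref{eq:share} over $j\in M$ gives
\[
D_M(s,t)\le\frac{D_i(s,t)}{\phi_i}\sum_{j\in M}\phi_j+\sum_{j\in M}H_{ij}.
\]
Combine this with Lemma~\ref{lem:group} and $D_i(s,t)\ge0$.
\end{proof}

\begin{proof}[Proof of 2]
Each $\beta^i_M$ is convex and nonnegative and vanishes at $0$, so it is nondecreasing.
Write $q_k$ for $q_k^{\min}=q_k^{\max}$, and fix a backlogged period $(s,t]$ of $f_i$ of length $T>0$. Put
\[
x\coloneqq\frac{D_i(s,t)}{q_i},\qquad g_j\coloneqq\min\{\phi_jx+H_{ij},\;q_jx+q_j\}\quad(j\in\N).
\]
Then $D_j(s,t)\le g_j$ by Theorem~\ref{thm:main}, and $q_jx\le g_j\le q_jx+q_j$ because $\phi_j\ge q_j$.
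It suffices to prove
\begin{equation}
\beta(T)\le\sum_{j\in M}g_j+\sum_{k\notin M}\bigl(\alpha_k(T)+q_k\bigr)
\label{eq:goal}
\end{equation}
for all $M\ni i$, since inserting $g_j\le\phi_jx+H_{ij}$ and solving for $x$ gives $D_i(s,t)\ge\beta^i_M(T)$.

Take the set $M\ni i$ that minimizes the right side of \eqref{eq:goal}; it plays the role of the unsatisfied flows in the max-min allocation of \cite{BL18}.
For $k\notin M$, minimality gives $\alpha_k(T)+q_k\le g_k$, and hence $\alpha_k(T)\le q_kx$.
Suppose that \eqref{eq:goal} fails for this $M$.
Concavity and $\alpha_k(0)\ge0$ give $r_kT\le\alpha_k(T)$, while convexity and $\beta(0)=0$ give $RT\ge\beta(T)$. Therefore
\[
r_kT\le q_kx\quad(k\notin M),\qquad
\rho T\ge\beta(T)-\sum_{k\notin M}\alpha_k(T)>\sum_{j\in M}g_j\ge x\sum_{j\in M}q_j.
\]
So $M$ is feasible at $T$.
But then Lemma~\ref{lem:group} and $D_j(s,t)\le g_j$ yield \eqref{eq:goal}, a contradiction.
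\end{proof}

For token-bucket arrival curves and a constant-rate server, condition \eqref{eq:feasible} involves only the rates and quotas and does not depend on $T$.
In that setting, every feasible $M$ gives a strict service curve $\beta^i_M$, also for variable packet sizes.

\section{Evaluation on Two Examples}
\label{sec:examples}

Corollary~\ref{cor:curves} differs from the claim \eqref{eq:claimed} by the terms $q_k^{\min}$ and, for variable packet sizes, by the rate condition.
We check that neither can be omitted.
Both examples have a unit-rate link, $\beta(T)=T$, and two flows with $w_1=1$, so that WRR and IWRR coincide.
We take $i=1$ and $M=\{1\}$, for which \eqref{eq:claimed} reads $\pos{T-\alpha_2(T)}$.
Flow $f_1$ sends a single burst, so it too has a concave arrival curve.

\subsection{Need for the additive term}

Let $w_2=w\ge2$ and $d>2$.
Two packets of $f_1$, each of size $dw$, arrive at time $0$.
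Unit packets of $f_2$ arrive at the times $1,1+d,\dots,1+(w-1)d$, so $\alpha_2(T)=1+T/d$ is an arrival curve.

The first packet of $f_1$ occupies the link until time $dw$.
By then all $w$ packets of $f_2$ are waiting, and they are sent next.
Thus $f_1$ is backlogged in $(dw,dw+w]$ and receives nothing, whereas \eqref{eq:claimed} promises $w-1-w/d>0$.
The claim therefore fails even for constant packet sizes.
Letting $d\to\infty$ shows that a correction depending only on the weight and packet size of $f_2$ must be at least $w-1$.
Ours is $q_2^{\min}=w$, one packet more.

\subsection{Impact of variable packet sizes}

Let $w_2=1$, let all packet sizes lie in $[1,3]$, and let $N$ be a positive integer.
At time $0$, flow $f_1$ queues $N$ packets of size $3$, followed by $N+1$ packets of size $1$.
For $m=0,\dots,N-1$, flow $f_2$ has a packet of size $1$ arriving at time $2m+1$ and a packet of size $3$ arriving at time $2N+1+6m$.
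The gap after each of these packets is at least twice its size, so $\alpha_2(T)=3+T/2$ is an arrival curve.
The set $M$ is not feasible, as \eqref{eq:feasible} would require $1/2\le1/6$.

Each packet of $f_2$ arrives before its slot, which begins at time $4m+3$ or $4N+4m+1$, respectively.
So the first $2N$ rounds take four time units each.
In its backlogged period $(4N,8N]$, flow $f_1$ receives $N$, whereas \eqref{eq:claimed} promises at least $2N-3$.
The shortfall is unbounded in $N$.
Hence no additive constant that depends only on the weights, the packet size bounds, $\alpha_2$, and $\beta$ can repair \eqref{eq:claimed} for all sets $M$.

The example also shows why the weights in Theorem~\ref{thm:main} must depend on the flow of interest.
In $(1,4N]$, the backlogged flow $f_2$ receives $N$ against $3N-1$ for $f_1$.
In $(4N,8N]$, the backlogged flow $f_1$ receives $N$ against $3N$ for $f_2$.
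A common weight vector with fixed penalties would need both $\phi_1\ge3\phi_2$ and $\phi_2\ge3\phi_1$.

\section{Conclusion}
\label{sec:conclusion}

The bandwidth-sharing theorems of \cite{CNS22} follow from two facts: the slot sequence is periodic, and IWRR pairs the slots of two flows cycle by cycle.
The same count lowers the IWRR coefficient from $w_i+w_j$ to $\max\{w_i,w_j\}$.
For concave arrival curves and a convex strict service curve, one maximizing instant then leads to corrected leftover bounds.
They hold for all sets $M$ when each flow has a constant packet size, and for feasible sets otherwise.
We leave open whether an equally direct argument gives sharp bounds for infeasible sets under variable packet sizes, where the second example shows that the bursts of the flows in $M$ can matter.

\begin{thebibliography}{BBLC18}

\bibitem[BBLC18]{BBLC18}
A.~Bouillard, M.~Boyer, and E.~Le~Corronc.
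\emph{Deterministic Network Calculus: From Theory to Practical Implementation}.
Wiley-ISTE, 2018.

\bibitem[BL18]{BL18}
A.~Burchard and J.~Liebeherr.
A general per-flow service curve for GPS.
arXiv:1804.08034, 2018.

\bibitem[Bou21]{Bou21}
A.~Bouillard.
Individual service curves for bandwidth-sharing policies using network calculus.
\emph{IEEE Networking Letters}, 2021.

\bibitem[Bou]{BouImp}
A.~Bouillard.
Imperfect bandwidth-sharing policies using network calculus.
Author's version, \url{https://www.di.ens.fr/~bouillar/Publis/networking-wrr.pdf}.

\bibitem[CNS22]{CNS22}
V.-C. Constantin, P.~Nikolaus, and J.~Schmitt.
Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic.
In \emph{Proc. IFIP Networking}, 2022. arXiv:2202.08381.

\bibitem[CNS]{CNSerr}
V.-C. Constantin, P.~Nikolaus, and J.~Schmitt.
Original and erratum: Improving performance bounds for weighted round-robin schedulers under constrained cross-traffic.
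Revised version of arXiv:2202.08381.

\bibitem[KSC91]{KSC91}
M.~Katevenis, S.~Sidiropoulos, and C.~Courcoubetis.
Weighted round-robin cell multiplexing in a general-purpose ATM switch chip.
\emph{IEEE Journal on Selected Areas in Communications}, 9(8):1265--1279, 1991.

\bibitem[PG93]{PG93}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: the single-node case.
\emph{IEEE/ACM Transactions on Networking}, 1(3):344--357, 1993.

\bibitem[TLBB21]{TLBB21}
S.~M. Tabatabaee, J.-Y. Le~Boudec, and M.~Boyer.
Interleaved weighted round-robin: A network calculus analysis.
\emph{IEICE Transactions on Communications}, E104-B(12):1479--1493, 2021. See also arXiv:2003.08372.

\end{thebibliography}

\end{document}
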